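# The Gain over Random Assignment under a Cardinality Constraint: Dense-$n/2$-Subgraph, the Complement of Min-Bisection, and a Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the optimal gain over a random assignment can be recovered when the number of variables taking each value is prescribed. For DENSE-$n/2$-SUBGRAPH and the complement of MIN-BISECTION, we recover one half of a non-negative optimal gain in polynomial time, up to any fixed additive fraction of the total weight. Lasserre relaxations of linear degree can overestimate this gain by a factor arbitrarily close to $\pi/2$.

We then classify all finite families of payoff functions, of any arity and over any finite alphabet, with fixed positive label frequencies. From a small fixed gain $\varepsilon$ one can recover $\Theta(\varepsilon)$, $\Theta(\varepsilon/\log(1/\varepsilon))$, or nothing, according to an explicit linear-algebraic criterion. The algorithms are unconditional. The limit in the second case is an NP-hardness result under the Unique Games Conjecture. The limit in the third assumes that noisy random XOR is hard, and holds unconditionally for the Lasserre hierarchy.

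**Key words:** Min-bisection; Dense-$k$-subgraph; Cardinality constraint; Gain over random assignment; Semidefinite programming

## 1. Introduction

Let a graph on an even number $n$ of nodes have edge weights $w_{ij}\ge 0$ of total weight 1, and let $e$ be the all-ones vector. The complement of MIN-BISECTION and the DENSE-$n/2$-SUBGRAPH problem are

$$\text{(CGBP)}\qquad \text{Maximize }\ \frac12\sum_{i<j}w_{ij}(1+x_ix_j),$$

$$\text{(DSP)}\qquad \text{Maximize }\ \frac14\sum_{i<j}w_{ij}(1+x_i+x_j+x_ix_j),$$

over $x\in\{\pm1\}^n$ with $e^Tx=0$. Coin tossing has expected value $1/2$ in the first problem and $1/4$ in the second. We call the excess of a solution over this baseline its *gain*.

Ye and Zhang (2003) used semidefinite programming (SDP) to obtain the ratios 0.602 and 0.586. Halperin and Zwick (2002) improved both. Raghavendra and Tan (2012) introduced SDP solutions with small global correlation, which led to the ratio 0.8776 for (CGBP) (Austrin et al., 2016; Wu et al., 2015). Even that ratio promises nothing beyond coin tossing when the optimum is below 0.569.

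For MAX-CUT the behavior of the gain is known. Charikar and Wirth (2004) recover $\Omega(\varepsilon/\log(1/\varepsilon))$ from a gain of $\varepsilon$, and Håstad (2008) extended their approach to all constraints on two variables. Khot and O'Donnell (2009) showed that the logarithm is necessary under the Unique Games Conjecture (UGC), a proof of which has been announced by OpenAI (2026). Their bound carries over to MAX-BISECTION. Logarithmic losses also appear in the SDP bounds for modularity (DasGupta and Desai, 2013) and positive discrepancy (Räty et al., 2023).

We show that (CGBP) and (DSP) escape this loss. For each fixed $\delta>0$, a gain of $\varepsilon\ge0$ can be turned in polynomial time into a solution of gain $\varepsilon/2-\delta$ (Theorem 1). Lasserre relaxations of degree $\Omega(n)$ have a gap approaching $2/\pi$ for the gain (Theorem 2). We do not determine the best constant between $1/2$ and $2/\pi$.

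Our main result determines which problems behave in this way. Fix an alphabet $[q]$, a probability vector $p$ with positive rational entries, and a finite family $\Gamma$ of payoffs $\Psi:[q]^r\to[0,1]$, where $r$ may vary. An instance is a probability distribution over constraints $(\Psi;i_1,\dots,i_r)$ on distinct variables, and the problem is

$$\text{(CSP)}\qquad \text{Maximize }\ \mathrm E\,\Psi(a_{i_1},\dots,a_{i_r})\quad\text{subject to}\quad |\{i:a_i=a\}|=p_an\ \text{ for all }a\in[q].$$

The baseline is the value of independent labels with distribution $p$.

Extend each $\Psi$ multilinearly to $(R^q)^r$, and put $\mathcal H=\{z\in R^q:e^Tz=0\}$. Let $\Psi_{st}(z,z')$ be $\Psi$ with $z,z'\in\mathcal H$ in positions $s<t$ and $p$ in all other positions. We use three terms.

- $\Gamma$ is *quadratic* if each payoff is a sum of functions of at most two arguments.
- A quadratic $\Gamma$ is *repulsive* if some non-negative combination of the forms $\Psi_{st}(z,z)$ is nonzero and negative semidefinite on $\mathcal H$.
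- Every other quadratic $\Gamma$ is *attractive*.

Theorem 3 gives the following classification for small fixed $\varepsilon$.

| Class | Gain recoverable from $\varepsilon$ | Assumption for the limit | Examples |
|---|---|---|---|
| attractive | $\Theta(\varepsilon)$ | none | dense-$k$-subgraph with $k/n$ fixed; complement of minimum $q$-section |
| repulsive | $\Theta(\varepsilon/\log(1/\varepsilon))$ | UGC (gives NP-hardness) | MAX-BISECTION; maximum $k$-vertex cover with $k/n$ fixed |
| not quadratic | none | noisy random XOR is hard | dense 3-uniform subhypergraph |

To our knowledge, neither the linear bounds nor the classification were known. The general hardness theorem of Ghoshal and Lee (2023) for cardinality constraints loses constant factors in the value, so it does not address the gain.

The algorithms add the entrywise square of a covariance matrix to that matrix before rounding. The square is non-negative on every edge and nearly zero on a random pair of nodes. It can therefore pay for the rounding error without disturbing the balance.

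Transforming the matrix before rounding goes back to Krivine (1979); see Alon and Naor (2006). Entrywise squares also appear in the eigenvalue bounds of Janzer et al. (2026). Rounding with node-dependent thresholds is due to Raghavendra and Tan (2012), and scaling the biases is due to Austrin et al. (2016). The lower bounds from random instances follow the approach of Feige (2002) and Kothari et al. (2019). The role of pairwise independence in the third class is related to Austrin and Håstad (2013).

## 2. SDP relaxation and approximation of (CGBP) and (DSP)

Put $\ell_i=0$ for (CGBP) and $\ell_i=\sum_jw_{ij}$ for (DSP). The gains are $f(x)/2$ and $f(x)/4$, respectively, where

$$f(x)=\sum_{i<j}w_{ij}x_ix_j+\sum_i\ell_ix_i .$$

Let $f^*$ be the maximum of $f$ over bisections. We use the strengthened relaxation of Ye and Zhang, writing $\mu$ for the zeroth row of their matrix:

$$\text{(SDP)}\qquad F=\sum_{i<j}w_{ij}X_{ij}+\sum_i\ell_i\mu_i,\qquad e^T\mu=0,\quad e^TXe=0,\quad X_{ii}=1,\quad X\succeq\mu\mu^T .$$

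Throughout we ignore finite precision, which contributes only arbitrarily small additive errors.

We need a solution whose covariance $C=X-\mu\mu^T$ is small on average. Raghavendra and Tan obtain one by conditioning in the Lasserre hierarchy; see also Guruswami and Sinop (2012). We include a direct argument. It combines Frobenius norm minimization (Raghavendra and Yau, 2020) with an increment argument in the manner of Frieze and Kannan (1999).

LEMMA 1. *Let $\mathcal K$ be a set of pairs $(\mu,X)$, $\mu\in R^N$, defined by $X\succeq\mu\mu^T$, $X_{\alpha\alpha}\le1$ and further linear constraints. Suppose $(x,xx^T)\in\mathcal K$ for some unknown $x$. For $0<\eta<1$, solving $2^{\mathrm{poly}(1/\eta)}$ semidefinite programs yields $(\mu,X)\in\mathcal K$ with $\|X-\mu\mu^T\|_F\le\eta N$.*

*Proof.* For $b\in[-1,1]^N$ put

$$Z=\frac1N\big(X-\mu b^T-b\mu^T+bb^T\big)=\frac1N\big(C+(\mu-b)(\mu-b)^T\big).$$

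This matrix is affine in $(\mu,X)$, satisfies $Z\succeq C/N\succeq0$, and has trace at most 4. Minimize $\|Z\|_F$ over $\mathcal K$. If the minimum is at most $\eta$, we are done.

Otherwise let $u=(x-b)/\sqrt N$. The matrix $uu^T$ is a feasible value of $Z$, so minimality gives $u^TZu\ge\|Z\|_F^2>\eta^2$. Since $\|u\|^2\le4$, eigenvalues below $\eta^2/8$ contribute at most $\eta^2/2$ to $u^TZu$. There are at most $32/\eta^2$ other eigenvalues, and their sum is at most 4. Hence one of their unit eigenvectors $v$ has $|v^Tu|\ge\eta/3$.

Branch over these $v$ and both signs, replacing $b$ by the projection of $b\pm(\eta/3)\sqrt N\,v$ onto the cube. In one branch $\|u\|^2$ falls by at least $\eta^2/9$. Starting from $b=0$, some branch therefore stops within $9/\eta^2$ steps. □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. To each $b\in(-1,1)$ associate

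$$m=\frac b{\sqrt2},\quad t=\Phi^{-1}\Big(\frac{1+m}2\Big),\quad a=2\varphi(t),\quad \sigma=\sqrt{\tfrac12-m^2},\quad s=\frac\sigma a,\quad c=\sqrt{1-s^2}.$$

For $t\ge0$, the derivative of $a^2+m^2$ in $t$ is $2a(m-ta)\ge0$. Thus $a^2+m^2\ge2/\pi$. Since $a^2=(2/\pi)\exp(-t^2)$, it follows that

$$1-s^2\ge c_0\exp(t^2),\qquad c_0:=1-\pi/4=0.2146\ldots \tag{1}$$

In particular $c$ is well defined.

The method has a parameter $0<\delta<1$. Instances with $n<\delta^{-2}$ are solved by enumeration.

1. **SDP solving.** Apply Lemma 1 with $\eta=\delta^3$ to (SDP) with the extra constraint $F\ge j\delta$, for each integer $j$ with $|j\delta|\le4$. Keep the best solution found. It satisfies $F\ge f^*-\delta$.

2. **Randomized rounding.** Put $\theta=\sqrt{1-\delta}$, $b=\theta\mu$ and $C'=\theta^2C+\delta I$, so that $C'_{ii}=1-b_i^2$. Let $\rho$ be the correlation matrix of $C'$, and set
$$r_{ij}=s_is_j\rho_{ij}+c_ic_j\rho_{ij}^2 .$$
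This is a correlation matrix by the Schur product theorem. Draw $g\sim N(0,r)$ and let $y_i=\mathrm{sign}(g_i+t_i)$.

3. **Global sign.** Multiply $y$ by one independent random sign of mean $\theta/\sqrt2$.

4. **Node swapping.** Move $|e^Ty|/2$ uniformly random nodes out of the larger block.

## 3. Analysis of the approximation of (CGBP) and (DSP)

Primes denote the quantities associated with a second node. We first prove an inequality that handles the extreme case of the rounding.

LEMMA 2. *For $0\le m<1/\sqrt2$ put $M=(1-m)/a$ and $Y=cM^2/s^2$. Then $MM'+YY'\ge1$ for any two such values $m,m'$.*

*Proof.* We have $M^2/s^2=1+\kappa$, where $\kappa=2(m-\frac12)^2/\sigma^2$. Therefore

$$Y^2=1-M^2+\kappa\big(1+c^2(1+\kappa)\big)\ge1-M^2+(1+c_0)\kappa. \tag{2}$$

At $m=1/2$ we have $t=0.6744\ldots$ and $M=M_0:=0.7867\ldots$. Put $Y_0=\sqrt{1-M_0^2}$ and $x=M-M_0$, and note that $2/Y_0^2<5.25$. We claim that

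$$(1+c_0)\kappa\ge 2x^2/Y_0^2. \tag{3}$$

The function $M$ is the Mills ratio of $t$, so it is decreasing and $tM<1$. Also

$$\frac{dM}{dm}=\frac{tM-1}a,\qquad \frac{d^2M}{dm^2}=\frac{M(1+2t^2)-2t}{a^2}.$$

For $m\le1/2$ we have $M\ge M_0>1/\sqrt2\ge2t/(1+2t^2)$, so $M$ is convex on $[0,\frac12]$. Hence

$$|x|\le2\big(\sqrt{\pi/2}-M_0\big)\big(\tfrac12-m\big)\le0.934\big(\tfrac12-m\big).$$

The right side of (3) is then at most $4.6(m-\frac12)^2$. The left side is at least $4.8(m-\frac12)^2$, because $\sigma^2\le1/2$.

For $m\ge1/2$ we have $0.674\le t\le1.052$, $a\ge0.458$ and $M\ge0.63$. These give $|dM/dm|\le1.26$, so the right side of (3) is at most $8.4(m-\frac12)^2$. The left side is at least $9.7(m-\frac12)^2$, because $\sigma^2\le1/4$. This proves (3).

Now let $\psi=(Y_0-M_0x/Y_0,\ x/Y_0)$. Direct expansion gives

$$\|\psi\|^2=1-M^2+2x^2/Y_0^2,\qquad \psi_1\psi_1'-\psi_2\psi_2'=1-MM'.$$

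By (2) and (3), $\|\psi\|\le Y$. The Cauchy–Schwarz inequality completes the proof. □

LEMMA 3. *After Step 2, $\mathrm E[y_i]=b_i/\sqrt2$, and for every $i\ne j$,*

$$\mathrm E[y_iy_j]\ge\tfrac12\big(b_ib_j+C'_{ij}\big),\qquad |\mathrm{Cov}(y_i,y_j)|\le|\rho_{ij}|.$$

*Proof.* The mean is immediate. The Hermite expansion gives $|\mathrm{Cov}(y_i,y_j)|\le|r_{ij}|\le|\rho_{ij}|$. It remains to show that the covariance is at least $\sigma\sigma'\rho$, where we drop the indices. Put

$$S=ss',\quad D=cc',\quad P=|tt'|,\quad Q=(t^2+t'^2)/2\ge P .$$

Then $r=S\rho+D\rho^2$ and $S+D\le1$. By (1), $0<S\le\pi/4$ and $D\ge c_0\exp(P)$.

The derivative of the bivariate normal distribution function in the correlation is the density. So the covariance equals $aa'\int_0^rh(u)\,du$, where

$$h(u)=\frac1{\sqrt{1-u^2}}\exp\Big(\frac{tt'u-Qu^2}{1-u^2}\Big).$$

Thus we must prove

$$\int_0^rh(u)\,du\ge S\rho. \tag{4}$$

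*Case $\rho\le0$.* There is nothing to prove if $r\ge0$. Otherwise put

$$z=-r=S|\rho|-D\rho^2\le\pi/4-c_0<0.6 .$$

For $0\le u\le0.6$, convexity gives $(1-u^2)^{-1/2}\le1+5u/12$. The exponential factor in $h(-u)$ is at most

$$\exp\Big(\frac{Pu}{1+u}\Big)\le1+\frac u{1+u}\big(\exp(P)-1\big).$$

Hence $h(-u)\le1+u(D/c_0-7/12)$. Using $z\le S|\rho|$, we get

$$\int_0^zh(-u)\,du\le z+\frac{D\rho^2}2\cdot S^2\Big(\frac1{c_0}-\frac7{12D}\Big).$$

If $D\le0.4$, the factor after the dot is at most $0.617(4.66-1.458)<2$. If $D>0.4$, then $S<0.6$ and that factor is at most $0.36\cdot4.66<2$. So the integral is at most $z+D\rho^2=S|\rho|$, which is (4).

*Case $\rho\ge0$.* Replacing $tt'$ by $-P$ can only decrease $h$ on $[0,1)$, and does not change $S$ or $D$. So assume $t\ge0\ge t'$, and let $m,m'$ denote the absolute values of the means. Let $\rho(r)\ge0$ solve $S\rho+D\rho^2=r$, and define

$$J(r)=\int_0^rh(u)\,du-S\rho(r),\qquad 0\le r\le1 .$$

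Then $J'(r)=h(r)-(1+Kr)^{-1/2}$, where $K=4D/S^2>1$. Taking logarithms and multiplying by $2(1-r)/r$ shows that $J'(r)$ has the sign of

$$\frac{1-r}r\log\frac{1+Kr}{1+r}+\frac{1-r}r\log\frac1{1-r}-2\,\frac{P+Qr}{1+r}.$$

All three terms are non-increasing:

- In the first, the logarithm is non-negative and concave, and vanishes at 0.
- The second equals $1-\sum_{k\ge1}r^k/(k(k+1))$.
- The third is non-increasing because $Q\ge P$.

Consequently $J\ge\min\{J(0),J(1)\}$, and $J(0)=0$.

At $r=1$ the covariance is $(1-m)(1-m')$, so $\int_0^1h=MM'$. Thus $J(1)\ge0$ is equivalent to $\rho(1)\le MM'/S$, that is, to $MM'+D(MM'/S)^2\ge1$. This is Lemma 2. □

REMARK. The constant in Lemma 3 is sharp. Suppose a rounding always achieves means $\lambda b_i$ and second moments at least $\lambda^2(b_ib_j+C'_{ij})$, with $\lambda>1/2$. Take $b_1=-b_2=1/(2\lambda)$ and $\rho_{12}=1$. The means force $\mathrm E[y_1y_2]\le0$, whereas the promised lower bound is $\lambda^2-1/2$.

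THEOREM 1. *For every $\delta>0$ there is a randomized algorithm for (CGBP) and for (DSP), running in time $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input size, with the following guarantee. If the optimal gain is $\varepsilon\ge0$, then with probability at least $0.99$ it returns an exact bisection of gain at least $\varepsilon/2-\delta$.*

*Proof.* For $i\ne j$ we have $b_ib_j+C'_{ij}=\theta^2X_{ij}$. By Lemma 3, after Step 3,

$$\mathrm E[y_i]=\theta^2\mu_i/2,\qquad \mathrm E[y_iy_j]\ge\theta^2X_{ij}/2 .$$

The weights are non-negative, so $\mathrm E[f(y)]\ge\theta^2F/2\ge f^*/2-O(\delta)$.

After Step 2, $e^Ty$ has mean zero, and $|\rho_{ij}|\le|C_{ij}|/\delta$ for $i\ne j$. Step 3 does not change $|e^Ty|$. Therefore

$$\mathrm E[(e^Ty)^2]\le n+\eta n^2/\delta\le2\delta^2n^2 .$$

Step 4 moves each node with conditional probability at most $|e^Ty|/n$, so it loses $O(\delta)$ in expectation.

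The gain is bounded, so the best of $O(1/\delta)$ trials is at least its expectation minus $\delta$ with probability $0.99$. Rescaling $\delta$ gives the theorem. □

## 4. Limits of stronger SDP relaxations

The Lasserre relaxation of degree $D$ optimizes over linear functionals on polynomials of degree at most $D$. These *pseudo-expectations* are normalized, are non-negative on squares, and respect the Boolean and cardinality constraints as identities.

We use the following result of Kothari et al. (2017). Fix $\Delta$ and a Boolean predicate whose satisfying assignments support a pairwise uniform distribution. Take $\Delta N$ random constraints, each on distinct variables with random signs. For large $N$, with probability at least $0.9$, a pseudo-expectation of degree $\Omega(N)$ satisfies all of them.

Let $L>1$ be a perfect square. Form $L$ blocks of coordinates, where block $s$ has $L^{2s}$ coordinates, each of weight $\alpha_k=L^{-s-1/2}$. Then $\sum_k\alpha_k^2=1$. The widely separated scales ensure that even a very sparse function produces nearly Gaussian sums.

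LEMMA 4. *The predicate $|\sum_k\alpha_kz_k|=1$ on sign vectors supports a pairwise uniform distribution. On the other hand, if the $\zeta_k$ are independent and identically distributed with mean zero and variance at most one, then*

$$\mathrm E\Big|\sum_k\alpha_k\zeta_k\Big|\le\sqrt{2/\pi}+O(L^{-1/2}).$$

*Proof.* For a square $M>1$, a uniform string of $M$ signs with sum $\sqrt M$, or with sum $-\sqrt M$, has $\mathrm E[z_kz_l]=0$ for $k\ne l$. Choose a uniform sign $\tau_0$, and then signs $\tau_1,\dots,\tau_L$ uniformly with sum $\tau_0\sqrt L$. Fill each block $s$ independently and uniformly with sum $\tau_sL^s$. The result is pairwise uniform, and $\sum_k\alpha_kz_k=\tau_0$.

For the second statement, split each $\zeta_k$ in block $s$ into three parts, according as $|\zeta_k|$ lies in $[0,L^s]$, $(L^s,L^{s+1}]$ or $(L^{s+1},\infty)$. Center each part.

The weighted first parts are bounded by $2/\sqrt L$ and have total variance at most 1. By the Berry–Esseen bound in Wasserstein distance (Goldstein, 2010), their sum has mean absolute value at most $\sqrt{2/\pi}+O(L^{-1/2})$.

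The weighted second parts have total variance at most $1/L$, since the middle intervals are disjoint. The weighted third parts have total mean absolute value at most $2\sum_sL^{2s}L^{-s-1/2}L^{-s-1}=2/\sqrt L$. □

THEOREM 2. *For every $\gamma>0$ there are $\varepsilon_0>0$ and arbitrarily large weighted graphs with the following property, for both (CGBP) and (DSP). The Lasserre relaxation of degree $\Omega(n)$ has gain at least $\varepsilon_0$, and no bisection has more than $2/\pi+\gamma$ times its gain.*

*Proof.* Take $\Delta N$ random constraints with the predicate of Lemma 4. Create one node for each constraint and one for its copy with all literals negated, so that $n=2\Delta N$.

Let $B$ be the $n\times2N$ matrix whose row $u$ has $\alpha_k$ at the $k$th literal of $u$, and zeros elsewhere. Put $w_{uv}=(BB^T)_{uv}$ for $u\ne v$. We postpone normalizing the weights. Then

$$\sum_{u<v}w_{uv}x_ux_v=\tfrac12\big(\|B^Tx\|^2-n\big). \tag{5}$$

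*The relaxation.* Let $\xi$ be the vector of the $2N$ literal values, and substitute $x=B\xi$ in the pseudo-expectation cited above. Then $x_u^2=1$. Opposite nodes have opposite values and equal degrees, so $e^Tx=0$ and the linear term of $f$ vanishes. Moreover,

$$\|B^Tx\|^2-\Delta n=\|B^Tx-\Delta\xi\|^2 .$$

So the relaxation has $f\ge(\Delta-1)n/2$.

*True bisections.* Let $\mathcal G$ consist of the vectors $g\in R^{2N}$ with $e^Tg=0$ and $\|g\|^2\le2N$. For fixed $g\in\mathcal G$, Lemma 4 gives

$$\mathrm E|(Bg)_u|\le\sqrt{2/\pi}+O(L^{-1/2})+o(1).$$

The $o(1)$ accounts for conditioning on distinct variables.

The $\Delta N$ original rows are independent unit vectors. Symmetrization and the contraction principle for Rademacher sums bound the expected supremum over $\mathcal G$ of the upward deviation of their average $|(Bg)_u|$ by

$$\frac2{\Delta N}\sqrt{2N}\sqrt{\Delta N}=O(\Delta^{-1/2}).$$

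The same holds for the negated rows. By Markov's inequality, with probability at least $0.8$,

$$\frac1n\sum_u|(Bg)_u|\le\beta:=\sqrt{2/\pi}+O(L^{-1/2}+\Delta^{-1/2})\qquad\text{for all }g\in\mathcal G .$$

For a bisection $x$, the vector $B^Tx$ has sum zero, because all rows of $B$ have the same sum. Hence

$$\|B^Tx\|^2\le\sum_u|(BB^Tx)_u|\le\beta n\,\|B^Tx\|/\sqrt{2N},$$

which gives $\|B^Tx\|^2\le\beta^2\Delta n$.

It remains to bound the linear term of (DSP). Put $v=B^Te-\Delta\|\alpha\|_1e$. Independence of the constraints gives $\mathrm E\|v\|^2\le n$, so $\|v\|^2\le10n$ with probability at least $0.9$. The linear term is $(B^Tx)^Tv=O(n\sqrt\Delta)$. Also, the total weight is at most $\|B^Te\|^2/2=O(\Delta n\|\alpha\|_1^2)$.

All these events hold together with positive probability. By (5), every bisection then has $f\le(\beta^2+O(\Delta^{-1/2}))\Delta n/2$. Take $L$ and $\Delta$ large and normalize the weights. □

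The constant $2/\pi$ is also the threshold for positive semidefinite quadratic programs with signed entries (Nesterov, 1998; Briët et al., 2017). In Theorem 2 all weights are non-negative, and the difficulty comes entirely from the cardinality constraint.

## 5. SDP relaxation and approximation of (CSP)

In this section $\Gamma$ is quadratic, $d=q-1$, and implicit constants depend on $\Gamma$ and $p$. For a $d\times d$ matrix, $|\cdot|$ denotes its largest absolute entry.

Choose a basis $v_1,\dots,v_d$ of $\mathcal H$ in which each vector $\mathbf 1_a-p$ has coordinates in $[-1,1]$. Here $\mathbf 1_a$ is the $a$th unit vector. Encode the label of variable $i$ by these coordinates $x_i\in[-1,1]^d$.

Feasible assignments satisfy $\sum_ix_i=0$. Multilinear expansion around $p$ writes the gain as

$$\sum_{i\ne j}x_i^TM_{ij}x_j+\sum_i\ell_i^Tx_i. \tag{6}$$

Each $M_{ij}$ is a non-negative combination of matrices $(\Psi_{st}(v_k,v_l))_{k,l}$. The absolute values of all coefficients in (6) sum to $O(1)$. Formula (6) is also the expected gain of independent labels with distributions $p+\sum_kx_{ik}v_k$. Fix $0<\tau\le1$ so that these are probability vectors whenever all $|x_{ik}|\le2\tau$.

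Relax (6) to

$$F=\sum_{i\ne j}M_{ij}\bullet X_{ij}+\sum_i\ell_i^T\mu_i,\qquad \sum_i\mu_i=0,\quad X_{\alpha\alpha}\le1,\quad X\succeq\mu\mu^T,$$

where $X$ has $d\times d$ blocks $X_{ij}$ and $\bullet$ is the entrywise inner product. As in Section 2, Lemma 1 provides a solution with $F$ at least the optimal gain minus $\delta$, and with $\|C\|_F\le\eta dn$.

LEMMA 5. *Let $0<c\le1$. Suppose we can sample mean-zero vectors $Y_i\in[-1,1]^d$ with $|\mathrm E[Y_iY_j^T]|=O(|C_{ij}|)$ for $i\ne j$. Then we can sample a feasible assignment of expected gain at least*

$$\tau^2\Big(cF+\sum_{i\ne j}M_{ij}\bullet\big(\mathrm E[Y_iY_j^T]-cC_{ij}\big)\Big)-O\big(\sqrt\eta+n^{-1/2}\big).$$

*Proof.* Let $\chi$ be an independent random sign with mean $\tau\sqrt c$, and put $\hat x_i=\tau(\chi\sqrt c\,\mu_i+Y_i)$. Then

$$\mathrm E[\hat x_i]=\tau^2c\,\mu_i,\qquad \mathrm E[\hat x_i\hat x_j^T]=\tau^2\big(c\,\mu_i\mu_j^T+\mathrm E[Y_iY_j^T]\big).$$

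Given $\hat x$, label the variables independently with distributions $p+\sum_k\hat x_{ik}v_k$. By (6), the expected gain is the main term of the lemma.

Since $\sum_i\hat x_i=\tau\sum_iY_i$, each label count has mean squared deviation $O(n+\eta n^2)$ from its target. Relabel a uniformly random surplus set from each overfull class. Such a class has at least $p_an$ members, so each variable changes with probability $O(\sqrt\eta+n^{-1/2})$. □

An attractive family may contain both a payoff $\Psi$ and $1-\Psi$. Entrywise inequalities such as Lemma 3 are then not enough. The next lemma makes the entire rounding error a non-negative multiple of the identity.

LEMMA 6. *For each $d$ there is $c\in(0,1]$ with the following property. For every $dn\times dn$ matrix $C\succeq0$ with diagonal at most 1, one can sample, in expected polynomial time, mean-zero vectors $Y_i\in\{\pm1\}^d$ such that for $i\ne j$,*

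$$\mathrm E[Y_iY_j^T]=cC_{ij}+\kappa_{ij}I,\qquad 0\le\kappa_{ij}=O(|C_{ij}|).$$

*Proof.* To *round* a positive semidefinite matrix with diagonal at most 1, raise its diagonal to 1 and take the signs of a centered Gaussian vector with that covariance. The off-diagonal second moments are $2/\pi$ times the arcsines of the entries.

Let $\mathcal U$ be the group of signed $d\times d$ permutation matrices, and put $\gamma^2=1/(2|\mathcal U|)$. For any $d\times d$ matrix $T$,

$$\sum_{U\in\mathcal U}UTU^T=\frac{|\mathcal U|}d(\mathrm{trace}\,T)\,I. \tag{7}$$

Define $R(A)=\gamma^{-1}\arcsin(\gamma A)-A$ entrywise. If $A\succeq0$ has diagonal at most 1, then $R(A)\succeq0$ by the Schur product theorem. Moreover $|R(A)_{ij}|\le\gamma^2|A_{ij}|^3$. Put

$$A^{(0)}=C,\qquad A^{(k+1)}_{ij}=2\sum_{U\ne I}U\,R(A^{(k)})_{ij}\,U^T .$$

Each $A^{(k)}$ is positive semidefinite, and $|A^{(k+1)}_{ij}|\le|A^{(k)}_{ij}|^3$. In particular $|A^{(k)}_{ij}|\le|C_{ij}|\le1$.

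The first procedure picks $k\ge0$ with probability $2^{-k-1}$ and rounds $\gamma A^{(k)}$. Its $(i,j)$ block of second moments is

$$\frac\gamma\pi\sum_{k\ge0}2^{-k}\big(A^{(k)}+R(A^{(k)})\big)_{ij}=\frac\gamma\pi\Big(C_{ij}+\sum_{k\ge0}2^{-k}\sum_{U\in\mathcal U}U\,R(A^{(k)})_{ij}\,U^T\Big).$$

By (7), this equals $(\gamma/\pi)(C_{ij}+\kappa'_{ij}I)$ with $|\kappa'_{ij}|\le|C_{ij}|^3$.

For the second procedure, put $T_{ij}=\|C_{ij}\|_F^2/d^2$. If $C$ is the Gram matrix of vectors $u_{ik}$, then $T$ is the Gram matrix of the vectors $d^{-1}\sum_ku_{ik}\otimes u_{ik}$. Its diagonal is at most 1. Round $T$ independently for each of the $d$ coordinates. The resulting block is $(2/\pi)\arcsin(T_{ij})\,I$, and its coefficient lies between $2|C_{ij}|^2/(\pi d^2)$ and $|C_{ij}|^2$.

Use the first procedure with probability $1/(2d^2)$, and the second otherwise. Then $c=\gamma/(2\pi d^2)$, $\kappa_{ij}=O(|C_{ij}|)$, and

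$$\kappa_{ij}\ge\frac{|C_{ij}|^2}{\pi d^2}-\frac{\gamma|C_{ij}|^3}{2\pi d^2}\ge0 .\qquad\square$$

LEMMA 7. *If $\Gamma$ is attractive, the basis can be chosen so that $\mathrm{trace}\,M_{ij}\ge0$ in every instance.*

*Proof.* The cone generated by the finitely many forms $\Psi_{st}(z,z)$ is closed. It is disjoint from the compact convex set of negative semidefinite forms of trace $-1$.

Strict separation gives a symmetric tensor $\Sigma$ on $\mathcal H$ whose pairing is non-negative with the cone and negative with that set. The second property makes $\Sigma$ positive definite. Write $\Sigma=\sum_kv_kv_k^T$ for a basis $v_1,\dots,v_d$. Then $\sum_k\Psi_{st}(v_k,v_k)\ge0$. Scaling the basis up preserves this inequality and puts the coordinates of each $\mathbf 1_a-p$ in $[-1,1]$. □

## 6. Hardness and classification of (CSP)

Both reductions below describe a constraint by a sampling rule, which determines polynomially many explicit weights. Tuples with a repeated variable are discarded. Their total weight will be $o(1)$.

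The first reduction uses the theorem of Khot and O'Donnell (2009), in the following form. Let $A$ be a non-negative symmetric matrix with zero diagonal and entries summing to 1. Put $\nu(A)=\max_{x\in\{\pm1\}^n}(-x^TAx)$. Under the UGC, for every sufficiently small $\varepsilon$, it is NP-hard to distinguish $\nu(A)\ge\varepsilon$ from $\nu(A)\le O(\varepsilon/\log(1/\varepsilon))$.

LEMMA 8. *Suppose $\Gamma$ is repulsive. There are $c_1,c_2>0$ and a polynomial-time map from such matrices $A$ to instances of (CSP) whose optimal gain lies between $c_1\nu(A)-o(1)$ and $c_2\nu(A)+o(1)$.*

*Proof.* Let $Q$ be the symmetric bilinear form of a convex combination of the forms $\Psi_{st}(z,z)$ that is nonzero and negative semidefinite.

With $o(1)$ error, take the entries of $A$ proportional to polynomially bounded integers. Replace $A$ by two disjoint copies of half the weight. This preserves $\nu(A)$. Replace each node by a large cloud of variables, with size proportional to its weighted degree.

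To sample a constraint, choose $(\Psi,s,t)$ from the convex combination and an ordered pair $(i,j)$ from $A$. Put random members of clouds $i$ and $j$ in positions $s$ and $t$. Fill the other positions with uniformly random variables.

Suppose a feasible assignment has label distribution $p+z_i$ in cloud $i$. The other positions have distribution $p$. The terms linear in the $z_i$ vanish, because their degree-weighted average is zero. So the gain is

$$\sum_{i,j}A_{ij}Q(z_i,z_j)+o(1).$$

Write $-Q(z,z)$ as a sum of at most $q$ squares of linear forms. These forms are bounded on the possible $z_i$. Since $A$ has zero diagonal, $-x^TAx$ is multilinear, and so each square contributes $O(\nu(A))$.

Conversely, fix a small rational $z\in\mathcal H$ with $Q(z,z)<0$, and take the cloud sizes to be multiples of the denominators of $p\pm z$. Given an optimal sign vector $x$, use $z_i=x_iz$ in one copy and $z_i=-x_iz$ in the other. This assignment is feasible and has gain $|Q(z,z)|\nu(A)-o(1)$. □

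The second reduction uses a standard average-case assumption (Feige, 2002; Alekhnovich, 2003).

**Noisy XOR hypothesis.** Fix $k\ge3$ and $\Delta$. Consider $\Delta N$ equations $\xi_{i_1}\cdots\xi_{i_k}=b$ on uniformly random tuples of distinct variables from $[N]$. No randomized polynomial-time algorithm distinguishes the following cases with constant advantage:

- the signs $b$ are independent and uniform;
- each sign agrees with a hidden random assignment independently with probability $3/4$.

LEMMA 9. *Suppose $\Gamma$ is not quadratic. There are $k\ge3$, $\beta>0$ and a polynomial-time map from $k$-XOR systems to instances of (CSP) on $O(N)$ variables with the following properties.*

(i) *Each $\xi\in\{\pm1\}^N$ gives a feasible assignment of gain $\beta\,\mathrm E[b\,\xi_{i_1}\cdots\xi_{i_k}]-o(1)$, where the average is over the equations. Each label depends on only one coordinate of $\xi$.*

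(ii) *For every $\delta>0$ and all sufficiently large $\Delta$, a system with uniform signs has optimal gain at most $\delta$ with probability $1-o(1)$.*

*Proof.* In the multilinear expansion of some payoff around $p$, a term of order $k\ge3$ is nonzero. After reordering positions, we may choose rational $z_1,\dots,z_k\in\mathcal H$ with

$$\beta:=\Psi(z_1,\dots,z_k,p,\dots,p)>0 .$$

Take them small enough that every $p\pm z_1\pm\dots\pm z_k$ is a probability vector.

Create a cloud for each pair $(i,\omega)$ with $i\in[N]$ and $\omega\in\{\pm1\}^k$. All clouds have the same constant size, which clears the denominators of these vectors.

To sample a constraint, pick an equation. Then pick $\omega^1,\dots,\omega^k$ uniformly subject to $\prod_j\omega^j_j=b$. For $j\le k$, put a random member of cloud $(i_j,\omega^j)$ in position $j$. Fill the other positions with uniformly random variables.

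Let $\pi(i,\omega)$ be the label distribution of a cloud under a feasible assignment. Put $\bar\pi(i)=\mathrm E_\omega\pi(i,\omega)$ and $\pi_j(i)=\mathrm E_\omega[\omega_j\pi(i,\omega)]$. The density of $(\omega^1,\dots,\omega^k)$ relative to the uniform distribution is $1+b\prod_j\omega^j_j$. So, up to $o(1)$, an equation contributes

$$\Psi\big(\bar\pi(i_1),\dots,\bar\pi(i_k),p,\dots,p\big)+b\,\Psi\big(\pi_1(i_1),\dots,\pi_k(i_k),p,\dots,p\big). \tag{8}$$

For (i), take $\pi(i,\omega)=p+\xi_i\sum_j\omega_jz_j$. Then $\bar\pi(i)=p$, so the assignment is feasible. Also $\pi_j(i)=\xi_iz_j$, and (8) gives the stated gain.

For (ii), fix a feasible assignment. The average of $\bar\pi(i)$ is $p$. Hence, over a random equation with uniform sign, (8) has expectation $\Psi(p,\dots,p)+o(1)$. There are $2^{O(N)}$ assignments, with a constant independent of $\Delta$. Hoeffding's inequality and a union bound prove (ii). □

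We can now state the classification.

THEOREM 3. *Fix $q$, a positive rational probability vector $p$, and a finite family $\Gamma$ of payoffs. Exactly one of the following cases applies.*

(a) *$\Gamma$ is attractive. There is $c>0$ such that, for every $\delta>0$, a randomized algorithm finds a feasible assignment of gain at least $c\varepsilon-\delta$ whenever the optimal gain is $\varepsilon\ge0$. Its running time is $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input size.*

(b) *$\Gamma$ is repulsive. For every sufficiently small fixed $\varepsilon$, a randomized polynomial-time algorithm finds gain $\Omega(\varepsilon/\log(1/\varepsilon))$ whenever the optimal gain is at least $\varepsilon$. Under the UGC, it is NP-hard to distinguish optimal gain at least $\varepsilon$ from optimal gain $O(\varepsilon/\log(1/\varepsilon))$.*

(c) *$\Gamma$ is not quadratic. There is $\varepsilon_0>0$ such that the following holds for every $\delta>0$. Under the noisy XOR hypothesis, no polynomial-time algorithm distinguishes optimal gain at least $\varepsilon_0$ from optimal gain at most $\delta$. Unconditionally, there are arbitrarily large instances of optimal gain at most $\delta$ on which the Lasserre relaxation of degree $\Omega(n)$ has gain at least $\varepsilon_0$.*

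*Proof.* In (a) and (b), take $\eta=\delta^2$ and enumerate when $n<\delta^{-2}$. Repeating the rounding turns a bound on the expectation into a bound that holds with probability $0.99$, as in Theorem 1.

(a) Use the basis of Lemma 7 and the vectors of Lemma 6. The sum in Lemma 5 becomes $\sum_{i\ne j}\kappa_{ij}\,\mathrm{trace}\,M_{ij}\ge0$. So the expected gain is at least $\tau^2cF-O(\delta)$. Rename the constants.

(b) We use the truncation of Charikar and Wirth. Draw $g\sim N(0,C)$, and let $Y$ be $g/T$ truncated coordinatewise to $[-1,1]$, where $T\ge1$. Gaussian interpolation for Lipschitz functions gives $|\mathrm E[Y_\alpha Y_\beta]|\le|C_{\alpha\beta}|/T^2$. The Gaussian tail bound gives

$$\mathrm E[Y_\alpha Y_\beta]=T^{-2}\big(C_{\alpha\beta}+O(\exp(-T^2/8))\big).$$

Apply Lemma 5 with $c=T^{-2}$, $T^2=16\log(1/\varepsilon)$ and $\delta=\varepsilon^2$. The expected gain is $\Omega(\varepsilon/\log(1/\varepsilon))$. The hardness follows from Lemma 8 and the theorem of Khot and O'Donnell.

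(c) Take $\varepsilon_0=\beta/3$ in Lemma 9. A planted system gives gain $\beta/2-o(1)$ with high probability, and a system with uniform signs gives gain at most $\delta$. This proves the conditional statement.

With high probability, a system with uniform signs also has a pseudo-expectation of degree $\Omega(N)$ that satisfies every equation (Grigoriev, 2001; Schoenebeck, 2008). Substitute the assignment of Lemma 9(i). Each label depends on one variable, and the cardinality constraints hold identically. This gives a Lasserre solution of degree $\Omega(n)$ and gain $\beta-o(1)$. □
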